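# Approaching the bilinear bound with cutting planes in robust binary optimization with budget uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** The compact reformulation of a robust binary problem with budget uncertainty in the objective has a weak linear relaxation. Büsing, Gersing and Koster overcome this by branching on one continuous variable, which gives access to the bound of a strong bilinear formulation. We ask whether this bound can also be reached using only disjunctions on the $n$ binary variables. Let $\Gamma\ge1$ be the budget and $\Delta$ the difference between the bilinear bound and the nominal linear programming bound. For every instance, $O(n^2/(\Gamma\varepsilon^3))$ lift-and-project cuts, added in $O(n/(\Gamma\varepsilon^2))$ rounds, come within $\varepsilon\Delta$ of the bilinear bound. For integer $\Gamma\le n/2$ and $\varepsilon<1/32$, the worst-case number of rounds is $\Theta(\min\{n,n/(\Gamma\varepsilon^2)\})$. Reaching the bound exactly is much harder. For selecting $\Gamma$ out of $n$ identical items, branch and cut with arbitrary disjunctive cuts needs size $\binom n\Gamma$, provided that it branches on variables or uses only globally valid cuts. Without this proviso, size $2^{O(\sqrt{n\log n})}$ suffices for every instance.

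**Keywords** Robust optimization · Cutting planes · Lift-and-project · Branch and cut · Proof size

**Mathematics Subject Classification** 90C11 · 90C17 · 90C57

## 1 Introduction

Budget uncertainty, introduced by Bertsimas and Sim [6], owes much of its popularity to a reformulation that can be handed directly to an MILP solver. Solvers often struggle with it, even when the problem without uncertainty is easy. In this paper, we study how much of this difficulty is inherent in the tools they use.

We start with a feasible *nominal* problem $\min\{c^Tx \mid x\in P\cap\{0,1\}^n\}$ over a polytope $P\subseteq[0,1]^n$. Each cost $c_i$ may increase by a *deviation* of up to $\hat c_i\ge0$, subject to a *budget* $\Gamma\in[1,n]$. The robust counterpart is

$$
\text{ROB}\qquad \min\Big\{\theta(x,p,z):=\Gamma z+\sum_{i=1}^n(c_ix_i+p_i)\ \Big|\ (x,p,z)\in\mathscr P^{\rm ROB},\ x\in\{0,1\}^n\Big\}
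$$

with

$$
\mathscr P^{\rm ROB}=\{(x,p,z)\mid x\in P,\ p\ge0,\ z\ge0,\ p_i+z\ge\hat c_ix_i\ \ \forall i\in[n]\}.
$$

Several ways of repairing the weak relaxation $\mathscr P^{\rm ROB}$ are known. Atamtürk [1] gives stronger but larger formulations. Büsing, Gersing and Koster [7] replace $p_i+z\ge\hat c_ix_i$ by the bilinear constraint $p_i+zx_i\ge\hat c_ix_i$. We call the value $v^{\rm BIL}$ of this relaxation the *bilinear bound*. It equals the optimal value $v(\text{ROB})$ whenever $P$ is integral. Their algorithm exploits it by branching on the continuous variable $z$, and it far outperforms a solver applied to ROB. In [8], they turn valid inequalities of the nominal problem into valid inequalities for ROB.

All of these approaches use the special role of $z$. The branching and cutting of a general-purpose solver only use the integrality of $x$. This raises the following question.

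> *Is branching on $z$ necessary, or can branching and cutting on $x$ reach the bilinear bound as well, and at what cost?*

To our knowledge, this question has not been studied. General theory says that lift-and-project cuts reach the convex hull of all solutions after $n$ rounds [2], but possibly with exponentially many cuts. Lower bounds are known for other problems. Dash [12] bounds the length of split cut proofs, and Gläser and Pfetsch [14] bound the size of trees with general branching. Both use interpolation and obtain bounds of the form $2^{n^{\Omega(1)}}$. Dadush and Tiwari [11] as well as Dey and Shah [13] prove bounds $2^{\Omega(n)}$ for compact mixed-integer programs, but for branching without cuts. Basu et al. [4] compare the power of branching, cutting and their combination.

Let $\Delta=v^{\rm BIL}-\min_{x\in P}c^Tx$, and note that $\Delta\le v^{\rm BIL}$ if $c\ge0$. Our contribution is the following.

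- For every instance, polynomially many lift-and-project cuts in $n$ and $1/\varepsilon$ come within $\varepsilon\Delta$ of the bilinear bound (Theorem 1).
- We determine the worst-case number of rounds up to a constant factor, for integer $\Gamma\le n/2$ and $\varepsilon<1/32$. For $\Gamma=n/2$, general split cuts are no faster (Theorem 2).
- On a trivial selection problem, reaching the bound exactly requires a tree as large as complete enumeration. For $\Gamma=n/2$ and subexponential size, $r$ rounds of cuts leave a fraction $(1-o(1))/(2r+1)$ of the root gap. This holds for arbitrary disjunctive cuts, if branching is on variables or all cuts are globally valid (Theorem 3). Some such condition is necessary (Proposition 1).
- For integral $P$, deviations in $[0,1]$ and random costs of bounded density, there are exact branch and cut trees of polynomial size with high probability, whereas branching alone can need exponential size (Corollary 2).

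These results concern the existence of derivations. We do not claim that the separation routines of current solvers find them.

**Outline** Section 2 defines the model and introduces the selection problem. Section 3 constructs the cuts, and Sect. 4 proves that the number of rounds is optimal. Section 5 deals with branch and cut trees.

## 2 The bilinear bound and disjunctions on *x*

Minimizing over $p$ and $z$ in the bilinear formulation and applying linear programming duality gives $v^{\rm BIL}=\min_{x\in P}F(x)$, where

$$
\begin{aligned}
F(x)&=c^Tx+\min_{z\ge0}\Big\{\Gamma z+\sum_i(\hat c_i-z)^+x_i\Big\}\\
&=c^Tx+\max\Big\{\hat c^Ty\ \Big|\ 0\le y\le x,\ \sum_iy_i\le\Gamma\Big\}.
\end{aligned}\tag{1}
$$

The first minimum is attained at some $z\in\{0,\hat c_1,\dots,\hat c_n\}$. Thus, fixing $z$ yields $v^{\rm BIL}$ after at most $n+1$ linear programs. The function $F$ is concave and equals the robust cost at binary points.

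A *solution* is a point of $\mathscr P^{\rm ROB}$ with binary $x$. Let $K\subseteq\mathscr P^{\rm ROB}$ be convex. A *disjunction* for $K$ is a finite family of convex *terms* $D_j\subseteq\mathbb R^n$ that together contain the $x$-part of every solution in $K$. A *disjunctive cut* is a linear inequality valid for each set $K\cap\{x\in D_j\}$. Two special cases are important:

- *split cuts*, from $a^Tx\le a_0\ \vee\ a^Tx\ge a_0+1$ with integer $a$ and $a_0$;
- *lift-and-project cuts*, from $x_i\le0\ \vee\ x_i\ge1$.

A *round* adds any number of cuts derived from the same set $K$. Adding all lift-and-project cuts to a polyhedron $K$ gives

$$
\mathcal L(K)=\bigcap_{i\in[n]}K_i,\qquad K_i=\operatorname{conv}\big(K\cap\{x_i\in\{0,1\}\}\big).
$$

Each $K_i$ is a polyhedron, since $x$ is bounded and all nonempty sets $K\cap\{x_i=\text{const}\}$ therefore have the same recession cone. The split closure $\mathcal S(K)\subseteq\mathcal L(K)$ is defined analogously.

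All our lower bounds use one instance, which generalizes Example 1 of [7].

**Example 1** For an integer $1\le\Gamma\le n/2$, let $\text{SEL}(n,\Gamma)$ be the instance with $c=0$, $\hat c=1$ and $P=\{x\in[0,1]^n\mid\sum_ix_i=\Gamma\}$. We have $F\equiv\Gamma$ on $P$, and thus $v(\text{ROB})=v^{\rm BIL}=\Delta=\Gamma$. Fixing $z$ to $0$ and to $1$ proves this with two linear programs. In contrast, the minimum of $\theta$ over $\mathscr P^{\rm ROB}$ is $\Gamma^2/n$, attained for $p=0$ and $x_i=z=\Gamma/n$.

For this instance, it is convenient to write points as

$$
q(x,z,y)=(x,\ (1-z)x-y,\ z).
$$

For $x\in P$ and $z\ge0$, such a point has the value $\theta=\Gamma-\sum_iy_i$. It belongs to $\mathscr P^{\rm ROB}$ if and only if

$$
y_i\le\min\{(1-z)x_i,\ z(1-x_i)\}\qquad\forall i\in[n].\tag{2}
$$

## 3 Approaching the bilinear bound with lift-and-project cuts

We now consider an arbitrary instance and show that the simplest disjunctive cuts can imitate branching on $z$.

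**Theorem 1** *For every instance of ROB and every $\varepsilon\in(0,1)$, there are $O(n/(\Gamma\varepsilon^2))$ rounds with $O(n^2/(\Gamma\varepsilon^3))$ lift-and-project cuts in total, after which $\theta\ge v^{\rm BIL}-\varepsilon\Delta$ holds on the relaxation.*

The idea is as follows. A point whose value is below $v^{\rm BIL}$ violates a bilinear constraint. Every way of splitting it along the corresponding variable $x_i$ must then change $z$. Repeated splitting makes $z$ perform a random walk, which cannot go on for long because the relevant range of $z$ is bounded. A similar variance argument underlies correlation rounding in hierarchies of relaxations [3, 16]. Here the potential depends on a single variable, so that few inequalities suffice to record the progress.

For $\Delta=0$ there is nothing to show. Otherwise, we define the affine functions

$$
g=\frac{v^{\rm BIL}-\theta}{\Delta},\qquad u=\frac{\Gamma z}{\Delta}.
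$$

Since $\theta\ge c^Tx+\Gamma z$ on $\mathscr P^{\rm ROB}$, we have there

$$
u\ge0,\qquad g\le1-u.\tag{3}
$$

**Lemma 1** *Let $K\subseteq\mathscr P^{\rm ROB}$ be a polyhedron and $q\in\mathcal L(K)$ with $g(q)>0$. Then $q=\lambda q^1+(1-\lambda)q^0$ for some $q^0,q^1\in K$ and $\lambda\in(0,1)$ such that $d=u(q^1)-u(q)$ satisfies*

$$
d\ge\frac{g(q)}2\qquad\text{and}\qquad\lambda d\ge\frac{\Gamma g(q)}{2n}.
$$

*Proof* Let $q=(x,p,z)$. For each $i$ with $x_i>0$, write $q=x_iq^{i,1}+(1-x_i)q^{i,0}$ with points of $K$, where $q^{i,1}$ has $i$-th $x$-coordinate one. For $x_i=1$, take $q^{i,1}=q$. Let $z^i$ be the $z$-coordinate of $q^{i,1}$ and $d_i=\Gamma(z^i-z)/\Delta$. The constraints of $\mathscr P^{\rm ROB}$ at the two points give $p_i\ge x_i(\hat c_i-z^i)$, that is,

$$
\hat c_i-z-\frac{p_i}{x_i}\le\frac{\Delta d_i}{\Gamma}.
$$

Let $y$ attain the maximum in (1). Using $\sum_iy_i\le\Gamma$ and $y\le x$, we obtain

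$$
\Delta g(q)\le F(x)-\theta(q)=\hat c^Ty-\Gamma z-\sum_ip_i\le\sum_{i:\,y_i>0}y_i\Big(\hat c_i-z-\frac{p_i}{x_i}\Big).
$$

Hence, $\sum_{i:\,y_i>0}y_id_i\ge\Gamma g(q)$. The indices with $d_i<g(q)/2$ contribute at most $\Gamma g(q)/2$ to this sum. Thus, some index satisfies $d_i\ge g(q)/2$ and $x_id_i\ge y_id_i\ge\Gamma g(q)/(2n)$. It has $x_i<1$, because $d_i>0$. We choose its decomposition. □

To turn this movement of $z$ into a better bound, fix $\gamma\in\{\frac14,\frac18,\dots\}$ and let

$$
h=\frac\gamma4,\qquad\psi(u)=h\sum_{k=1}^{1/h}\min\{u,kh\},\qquad\eta=\frac{\Gamma\gamma^3}{16n}.
$$

The function $\psi$ is the minimum of $1/h+1$ affine functions with slopes $0,h,\dots,1$. It satisfies $0\le\psi(u)\le1$ for $u\ge0$.

**Lemma 2** *If $g\le a+\gamma\psi(u)$ holds on a polyhedron $K\subseteq\mathscr P^{\rm ROB}$, then $g\le\max\{\gamma,a-\eta\}+\gamma\psi(u)$ holds on $\mathcal L(K)$.*

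*Proof* Let $q\in\mathcal L(K)$. We may assume $g(q)>\gamma$. By (3), the value $u=u(q)$ lies in $[0,1)$, so there is a $k\in[1/h]$ with $u<kh\le u+h$. Take the decomposition from Lemma 1, and let $u^1=u+d$ and $u^0$ be the $u$-values of the two points. Since $d\ge\gamma/2=2h$, we have

$$
\begin{aligned}
\lambda\min\{u^1,kh\}+(1-\lambda)\min\{u^0,kh\}&\le u-\lambda(u^1-kh)\\
&\le u-\frac{\lambda d}2\ \le\ \min\{u,kh\}-\frac{\Gamma\gamma}{4n}.
\end{aligned}
$$

All other summands of $\psi$ are concave. It follows that

$$
\lambda\psi(u^1)+(1-\lambda)\psi(u^0)\le\psi(u)-\frac{\Gamma\gamma^2}{16n}.
$$

Averaging the assumed inequality over $q^1$ and $q^0$ gives $g(q)\le a+\gamma\psi(u)-\eta$. □

With these two lemmas, we can halve the gap repeatedly.

*Proof of Theorem 1* We proceed in phases $\gamma=\frac14,\frac18,\dots$ and stop after the first phase with $2\gamma\le\varepsilon$. At the start of a phase, the relaxation satisfies $g\le4\gamma$. For the first phase, this is (3). In particular, $g\le a+\gamma\psi(u)$ holds with $a=4\gamma$.

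Consider one round. The conclusion of Lemma 2 consists of $4/\gamma+1$ linear inequalities valid for the nonempty polyhedron $\bigcap_iK_i$. By Farkas' lemma, each is a sum of $n$ inequalities, the $i$-th of which is valid for $K_i$. Thus, adding $n(4/\gamma+1)$ lift-and-project cuts replaces $a$ by $\max\{\gamma,a-\eta\}$.

After $\lceil3\gamma/\eta\rceil\le49n/(\Gamma\gamma^2)$ rounds, we have $a=\gamma$ and hence $g\le2\gamma$. The phase has used $O(n^2/(\Gamma\gamma^3))$ cuts. The last phase has $\gamma>\varepsilon/4$, so summing the two geometric series proves the statement. □

The inequalities in Lemma 2 have the form $\theta+\mu\Gamma z\ge\text{const}$ with $\mu\in\{0,\gamma h,\dots,\gamma\}$. They are bounds on the robust objective for budgets between $\Gamma$ and $(1+\gamma)\Gamma$. One therefore does not need to know $v^{\rm BIL}$ or $\Delta$. In each round, it suffices to minimize these $4/\gamma+1$ objectives over $\mathcal L(K)$ and to keep the resulting bounds.

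## 4 A matching bound on the number of rounds

The previous proof uses few cuts per round, so one might expect the full closure to converge faster. We show that it does not.

**Theorem 2** *Consider $\text{SEL}(n,\Gamma)$ and an integer $1\le r\le n/8$. Then $\mathcal L^r(\mathscr P^{\rm ROB})$ contains a point with*

$$
\theta=\Gamma-\frac{\Gamma}{32}\min\Big\{1,\sqrt{\frac n{\Gamma r}}\Big\}.
$$

*For $\Gamma=n/2$, this point also belongs to $\mathcal S^r(\mathscr P^{\rm ROB})$.*

Hence, for $\varepsilon<1/32$, a gap of at most $\varepsilon\Delta$ requires at least $\min\{n/8,\ n/(1024\Gamma\varepsilon^2)\}$ rounds. Theorem 1 and the upper bound of $n$ rounds [2] match this up to a constant factor.

As usual for rank bounds, we construct points that survive round after round. The use of half-integral points against splits follows Cornuéjols and Li [10].

*Proof* Let

$$
A=\frac12\min\Big\{1,\sqrt{\frac n{\Gamma r}}\Big\},\qquad\rho=1-\frac{A^2\Gamma}n-\frac4n.
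$$

Then $\rho\ge1-3/(4r)$, and thus $\rho^r\ge1/4$. For $0\le t\le r$, we say that $q(x,z,y)$ with $x\in P$ and $z\in[0,1]$ has *level* $t$ if there is a set $I\subseteq[n]$ of size $m\ge n-2(r-t)$ with the following properties:

- outside $I$, the vector $x$ is binary and $y$ is zero;
- on $I$, all $x_i$ have a common value $\xi$, and $y_i=\alpha\omega\xi$, where $\omega=z(1-z)$ and $0\le\alpha\le A\rho^t$.

Note that $m\ge3n/4$ and $\xi\le4\Gamma/(3n)\le2/3$. Together with $\alpha\le1/2$, this implies (2). So points of level zero lie in $\mathscr P^{\rm ROB}$. Moreover, a point of level $t\ge1$ also has level $t-1$.

We show by induction that points of level $t$ lie in $\mathcal L^t(\mathscr P^{\rm ROB})$. Let $q$ have level $t\ge1$ and consider an index $i$. If $x_i$ is binary, then $q$ already satisfies the disjunction on $x_i$. Otherwise, $i\in I$ and $s=m\xi$ is a positive integer less than $m$. We define two points $q^1,q^0$ with the set $I\setminus\{i\}$, the same entries of $x$ outside $I$, a common parameter $\alpha'$, and

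$$
\begin{aligned}
x_i^1&=1,&\quad\xi^1&=\frac{s-1}{m-1},&\quad z^1&=z+\alpha\omega,\\
x_i^0&=0,&\xi^0&=\frac s{m-1},&z^0&=z-\frac{\alpha\omega\xi}{1-\xi}.
\end{aligned}
$$

Both $z^1$ and $z^0$ lie in $[0,1]$. The combination $\xi q^1+(1-\xi)q^0$ agrees with $q$ in $x$, in $z$, and in $p_k$ for $k\notin I$. It also agrees in $p_i$, since $\xi(1-z^1)=(1-z)\xi-\alpha\omega\xi$. The remaining entries of $p$ are equal to each other, so it suffices to match $\theta$. With $\omega^j=z^j(1-z^j)$, this requires

$$
\alpha\omega s=\alpha'\big(\xi\omega^1(s-1)+(1-\xi)\omega^0s\big)=\alpha's\Big(\omega-\frac{\alpha^2\omega^2\xi}{1-\xi}-\frac{\omega^1}m\Big).
$$

We have $\omega\xi/(1-\xi)\le\Gamma/n$ and $\omega^1/m\le3\omega/(2m)\le2\omega/n$. Hence, the last bracket is at least $\rho\omega$, and the equation has a solution $\alpha'\in[0,\alpha/\rho]$. Then $q^1$ and $q^0$ have level $t-1$, which completes the induction.

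Now, let $\Gamma=n/2$. We repeat the induction for $\mathcal S$, using only points with $\xi=1/2$, for which $m$ is even. Consider a split with normal $a$. If $a^Tx$ is an integer, then $q$ satisfies the disjunction. Otherwise, the sets $I_1=\{i\in I\mid a_i\text{ odd}\}$ and $I_0=I\setminus I_1$ both have odd size. Define

$$
\bar y=\frac{\alpha\omega m}{2(m-2)},\qquad\kappa=2\bar y\Big(1-\frac{2|I_1|}m\Big)=-2\bar y\Big(1-\frac{2|I_0|}m\Big).
$$

Since $1\le|I_1|\le m-1$, we have $|\kappa|\le\alpha\omega$. Choose $i\in I_1$, $j\in I_0$ and $\sigma\in\{-1,1\}$ independently and uniformly. Let $q'$ be the random point with the set $I\setminus\{i,j\}$ and

$$
x'=x+\frac\sigma2(e_i-e_j),\qquad z'=z+\sigma\kappa\in[0,1],\qquad\alpha'=\frac{2\bar y}{\omega-\kappa^2},
$$

where $\alpha'=0$ if $\omega=0$. Then $a^Tx'$ is an integer. Furthermore,

$$
\alpha'\le\frac{\alpha}{(1-2/m)(1-\alpha^2/4)}\le\frac\alpha\rho,
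$$

so $q'$ has level $t-1$. Its expectation agrees with $q$ in $x$, in $z$, and in $p_k$ for $k\notin I$. Since $\mathbb E[z'(1-z')]=\omega-\kappa^2$, we obtain for $k\in I_1$

$$
\mathbb E[p'_k]=\frac{1-z}2-\frac\kappa{2|I_1|}-\bar y\Big(1-\frac1{|I_1|}\Big)=\frac{1-z}2-\bar y\Big(1-\frac2m\Big)=p_k.
$$

For $k\in I_0$, the same computation applies with $-\kappa$ and $I_0$. Thus, $q=\mathbb E[q']$, which completes the second induction.

Finally, the point with $I=[n]$, $z=1/2$ and $\alpha=A/4$ has level $r$ and value $\Gamma-A\Gamma/16$. □

## 5 The size of branch and cut trees

We now allow branching and arbitrary disjunctions. A *tree* has the relaxation $\mathscr P^{\rm ROB}$ at its root. An inner node with relaxation $K$ does one of two things. It either branches on a disjunction, creating the children $K\cap\{x\in D_j\}$, or it adds a round of disjunctive cuts, creating one child. Each cut may use its own disjunction.

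The *bound* of the tree is the infimum of $\theta$ over all leaves. Its *size* is the number of leaves plus the total number of terms used for cuts, so a split cut counts as two. Arguments outside this model, such as symmetry handling or rounding of the objective value, are not covered.

For a node with relaxation $K$, let $C$ be the smallest face of $[0,1]^n$ containing the $x$-parts of all points of $K$. We call a tree *standard* if each cut is valid for all solutions of ROB with $x\in C$, where $C$ belongs to the node generating the cut. This includes all trees that branch on variables, with arbitrary local cuts. It also includes all trees with arbitrary branching and globally valid cuts.

### 5.1 A lower bound for standard trees

Let $N_k=\sum_{i=0}^k\binom ni$. The following theorem limits the progress of a small tree, regardless of whether it uses more than $n$ rounds.

**Theorem 3** *Consider a standard tree of size $S$ for $\text{SEL}(n,\Gamma)$ with at most $r\ge0$ rounds of cuts on each path. If $0\le k<n/2$ is an integer with $SN_k<\binom n\Gamma$, then the bound of the tree is at most*

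$$
\Gamma-\frac{k+1}{4r+2}.
$$

The decay like $1/r$ resembles the example of Cook, Kannan and Schrijver [9], on which split cuts never terminate. Here they do terminate after $n$ rounds, and the slow decay is caused by the restriction on the size.

Before proving the theorem, we bring all cuts into a common form. Let $\delta=\Gamma-\theta$. For a face $C$ of $[0,1]^n$, consider the polytope

$$
Q_C=\{(x,p,z)\mid x\in P\cap C,\ \ 0\le p_i\le1-z,\ \ 0\le x_i-p_i\le z\ \ \forall i\in[n]\}\subseteq\mathscr P^{\rm ROB}.
$$

**Lemma 3** *Let $P\cap C\ne\emptyset$, and let an inequality be valid for all solutions of $\text{SEL}(n,\Gamma)$ with $x\in C$. Then it is valid for $Q_C\cap\{\delta\ge0\}$, or it can be written as $\delta\le\ell$ with an affine function $\ell$ that is non-negative on $Q_C$.*

*Proof* A point of $Q_C$ with $\delta=0$ satisfies $\sum_ip_i=\Gamma(1-z)$ and $\sum_i(x_i-p_i)=\Gamma z$. It therefore equals

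$$
(1-z)\,(x^0,x^0,0)+z\,(x^1,0,1)\qquad\text{with}\quad x^0=\frac p{1-z}\in P,\quad x^1=\frac{x-p}z\in P,
$$

where a summand of weight zero is omitted. Since $P$ is integral and $C$ is a face, the point is a convex combination of solutions with $x\in C$.

Hence, the given inequality $f\ge0$ is valid for the nonempty polytope $Q_C\cap\{\delta=0\}$. By linear programming duality, $f=\ell-\kappa\delta$ for some $\kappa\in\mathbb R$ and some affine $\ell$ that is non-negative on $Q_C$. For $\kappa\le0$, we are in the first case. Otherwise, we divide by $\kappa$. □

We also use a theorem of Kleitman [15]: for $2k<n$, a subset of $\{0,1\}^n$ with Hamming diameter at most $2k$ has at most $N_k$ elements.

*Proof of Theorem 3* Let $X=P\cap\{0,1\}^n$ and $E=(k+1)/2$. For $x\in X$, the point $q_x=q(x,\frac12,0)$ is a solution with $\delta(q_x)=0$. For a node $\nu$, let $X_\nu$ be the set of $x\in X$ for which $q_x$ lies in the relaxation of $\nu$. We ignore nodes with $X_\nu=\emptyset$. We apply Lemma 3 to every cut, with the face of its node, and call the cut *relevant* if it is not in the first case. A relevant cut has the form $\delta\le\ell$.

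For each relevant cut at a node $\nu$ and each of its terms $D_j$, we mark the $N_k$ points $x\in X_\nu\cap D_j$ with the smallest values $\ell(q_x)$, breaking ties arbitrarily. For each leaf $\nu$, we mark $N_k$ points of $X_\nu$. If fewer points are available, we mark all of them. Since $SN_k<|X|$, some $\bar x\in X$ remains unmarked. As $q_{\bar x}$ is a solution, there is a path from the root to a leaf with $\bar x\in X_\nu$ for all of its nodes.

We claim that every relevant cut in the $t$-th round on this path satisfies

$$
\ell(q_{\bar x})\ge\frac E{2t}.\tag{4}
$$

Consider a node $\nu$ on the path that is preceded by exactly $t\ge0$ rounds, and assume (4) for these rounds. Let $Y\subseteq X_\nu$ be any set of $N_k+1$ points. All distances in $X$ are even, so by Kleitman's theorem there are $x',x''\in Y$ that differ on a set $J$ of $2k+2$ coordinates, and possibly elsewhere. With the incidence vector $\chi^J$, define

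$$
q^\pm=q\Big(\frac{x'+x''}2,\ \frac12,\ \pm\frac14\chi^J\Big),\qquad\lambda=\frac1{2t+1},\qquad q^*=(1-\lambda)q_{\bar x}+\lambda q^+.
$$

The points $q^\pm$ and $q^*$ lie in $Q_C$ for the face $C$ of $\nu$ and of each of its ancestors. Moreover, $q^++q^-=q_{x'}+q_{x''}$ and $\delta(q^*)=\lambda E$.

We show that $q^*$ lies in the relaxation of $\nu$. Its $x$-part is a convex combination of points in $X_\nu$, so it satisfies all branching constraints. It satisfies all earlier cuts that are not relevant, since $\delta(q^*)\ge0$. If there is an earlier relevant cut, then $t\ge1$, and this cut holds because

$$
\ell(q^*)\ge(1-\lambda)\,\ell(q_{\bar x})\ge\frac{2t}{2t+1}\cdot\frac E{2t}=\delta(q^*).
$$

Now, let $\delta\le\ell$ be a relevant cut generated at $\nu$, and let $D_j$ be a term containing $\bar x$. We choose $Y$ to consist of $\bar x$ and the $N_k$ points marked for this term. Then the $x$-part of $q^*$ lies in $D_j$, so $q^*$ satisfies the new cut as well. The choice of the marked points gives

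$$
\ell(q^+)\le\ell(q^+)+\ell(q^-)=\ell(q_{x'})+\ell(q_{x''})\le2\ell(q_{\bar x}).
$$

It follows that $\lambda E=\delta(q^*)\le\ell(q^*)\le(1+\lambda)\ell(q_{\bar x})$, that is, $\ell(q_{\bar x})\ge E/(2t+2)$. This proves (4) by induction.

At the leaf, we choose $Y$ to consist of $\bar x$ and the points marked there. Then the leaf contains a point $q^*$ with $\delta(q^*)\ge E/(2r+1)$. □

The two extreme choices of $k$ give the following statements.

**Corollary 1** *Consider a standard tree of size $S$ for $\text{SEL}(n,\Gamma)$ with at most $r$ rounds on each path.*

*(a) If its bound is $\Gamma$, then $S\ge\binom n\Gamma$.*

*(b) For $\Gamma=n/2$, where the root gap is $n/4$, the remaining gap is at least*

$$
\bigg(1-\sqrt{\frac{2\ln((n+1)S)}n}\,\bigg)\frac{n/4}{2r+1}.
$$

*Proof* For (a), take $k=0$. For (b), let $\tau=\sqrt{(n/2)\ln((n+1)S)}$. We may assume $\tau<n/2$. Let $k$ be the largest integer below $n/2-\tau$. Hoeffding's inequality gives

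$$
SN_k<S\,2^ne^{-2\tau^2/n}=\frac{2^n}{n+1}\le\binom n{n/2},
$$

and we have $k+1\ge n/2-\tau$. □

Part (a) is tight, as one can branch into the single points of $X$. It also shows that the inequality $\Gamma z+\sum_ip_i\ge\sum_ix_i$, which the method of [8] obtains directly from $\sum_ix_i\le\Gamma$, has no short derivation by disjunctive cuts when $\Gamma=n/2$.

Part (b) with $r=0$ shows that branching alone, on arbitrary disjunctions, closes only a vanishing fraction of the gap with $2^{o(n)}$ leaves. In contrast, $O(n/\varepsilon^3)$ lift-and-project cuts close all but $\varepsilon n/2$ of it. Since $r\le S$, part (b) also shows for large $n$ that a gap of $\varepsilon\Delta$ requires size $\min\{2^{n/4},\Omega(1/\varepsilon)\}$. Thus, the dependence on $1/\varepsilon$ in Theorem 1 cannot be made polylogarithmic.

### 5.2 General branching with local cuts

Theorem 3 does not extend to all trees. Cuts that rely on general branching constraints give a substantial saving.

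**Proposition 1** *Every instance of ROB has a tree of size $2^{O(\sqrt{n\log n})}$ and bound at least $v^{\rm BIL}$ that branches on splits and uses lift-and-project cuts.*

*Proof* Assume $n\ge2$ and $\hat c_1\ge\dots\ge\hat c_n$. Divide $[n]$ into $M=\lceil n/b\rceil$ consecutive blocks of size at most $b=\lceil\sqrt{n\log n}\,\rceil$. Using splits, we branch until the sum of $x$ over each block is fixed to an integer. In each resulting node, we call a block *critical* if it is the first at which the cumulative sum exceeds $\Gamma$, and we branch on all of its variables. The blocks before it are called *early*. If there is no critical block, all blocks are early. We obtain at most $(b+1)^M2^b$ nodes.

Consider one of them. For an early block $B$ with sum $s$, we derive

$$
f_B:=sz+\sum_{i\in B}(p_i-\hat c_ix_i)\ge0.\tag{5}
$$

For a binary assignment $\sigma$ to an initial segment of $B$, let $d_\sigma(x)=\sum_i|x_i-\sigma_i|$, summed over this segment. This function is affine on the unit cube. Consider the inequality $f_B+b\hat c_1d_\sigma\ge0$.

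If $\sigma$ assigns all of $B$, the inequality is already valid at the node. Indeed, if $\sigma$ has exactly $s$ ones, then adding the corresponding constraints $p_i+z\ge\hat c_ix_i$ gives $f_B\ge-\hat c_1d_\sigma$. Otherwise, $d_\sigma\ge1$ and $f_B\ge-b\hat c_1$.

For a shorter $\sigma$, the inequality is a lift-and-project cut on the next variable, once the inequalities for the two extensions of $\sigma$ are present. The empty assignment thus yields (5) after fewer than $2^b$ cuts.

For every $x$ at the node, the greedy maximizer $y$ in (1) equals $x$ on the early blocks and vanishes after the critical block. On the critical block, it is constant throughout the node, with $y_i>0$ only if $x_i=1$. We add (5) for all early blocks and $y_i(z+p_i-\hat c_i)\ge0$ for all indices of the critical block. This gives $\Gamma z+\sum_ip_i\ge\hat c^Ty$, and hence $\theta\ge F(x)\ge v^{\rm BIL}$.

The size of the tree is at most $(b+1)^M2^b(1+2M2^b)=2^{O(\sqrt{n\log n})}$. □

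### 5.3 Randomly perturbed costs

All solutions $x$ of Example 1 have the same robust cost. For integral $P$, random costs remove such ties, and Theorem 1 then leads to short exact proofs. We use the isolation argument of Beier and Vöcking [5].

**Corollary 2** *Let $P$ be integral and $\hat c\in[0,1]^n$. Let $c_1,\dots,c_n$ be independent with densities bounded by $\phi$, and let $\beta\in(0,1)$. With probability at least $1-\beta$, there is a tree with variable branching and lift-and-project cuts that has bound $v(\text{ROB})$ and size $O(n+n^6\Gamma^2\phi^3/\beta^3)$.*

*In contrast, for $\text{SEL}(n,n/2)$ with any costs $c\in[0,\frac14]^n$, every tree without cuts that has bound $v(\text{ROB})$ has size $2^{\Omega(n)}$.*

*Proof* Consider an index $i$ for which both values of $x_i$ occur in $P\cap\{0,1\}^n$. The best value of $F$ with $x_i=1$ minus the best value with $x_i=0$ equals $c_i$ plus a quantity independent of $c_i$. Its absolute value is less than $\eta=\beta/(2n\phi)$ with probability at most $\beta/n$. Thus, with probability at least $1-\beta$, an optimal $x^*$ is better than all other binary points of $P$ by at least $\eta$.

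We branch on $x_1,\dots,x_n$ along $x^*$. The node with $x=x^*$ has the bound $F(x^*)=v(\text{ROB})$. Each of the $n$ side nodes is empty or is an instance of ROB over an integral face of $P$ that avoids $x^*$. Its bilinear bound is at least $v(\text{ROB})+\eta$, and it has $\Delta\le\Gamma$ by (1). If $\eta\ge\Gamma$, it needs no cuts. Otherwise, Theorem 1 with $\varepsilon=\eta/\Gamma$ closes it with $O(n^2\Gamma^2/\eta^3)$ cuts.

For the second statement, note that the relaxations of a tree without cuts do not depend on $c$. The costs add at most $n/8$ to the value of any point, and $v(\text{ROB})\ge n/2$. Hence, the tree must have a gap of at most $n/8$ for $c=0$. By Corollary 1(b) with $r=0$, this requires $(n+1)S\ge e^{n/8}$. □

## 6 Conclusion

We asked whether disjunctions on the binary variables can replace branching on $z$. Approximately, they can: polynomially many lift-and-project cuts in $n$ and $1/\varepsilon$ come within $\varepsilon\Delta$ of the bilinear bound on every instance. The number of rounds used is optimal in the range of Theorem 2. Branching alone cannot achieve this, and standard trees cannot reach the bound exactly without exponential size, even on an instance that branching on $z$ solves with two linear programs.

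Two gaps remain. For $\Gamma=n/2$ and trees of subexponential size, we only locate the dependence of the number of cuts on $\varepsilon$ between $\varepsilon^{-1}$ and $\varepsilon^{-3}$. We also have no superpolynomial lower bound for the non-standard trees of Sect. 5.2. Finally, we have not carried out experiments. It would be interesting to test whether separating cuts for several slightly larger budgets, as in Sect. 3, helps a solver in practice.
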